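\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\bx}{{\scriptscriptstyle\blacksquare}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eqdef}{\triangleq}

\begin{document}
\title{Bounds on Box Codes with Few Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary code of length $n$ with $s$ distinct distances has at most $(eqn/s)^s$ codewords, by a theorem of Delsarte. This work asks what remains of that theorem for \emph{box codes}, in which only protected entries count toward length and distance. Box codes with a single distance can have $q^n$ codewords. We show, however, that a box code with $s\leq n$ distances, all at least $\delta n$, has at most $(6qn/s)^{321s/\delta^2}$ codewords. For a fixed prime power $q$ and fixed $0<\delta<1-1/q$, this is optimal for every $s$ up to a constant factor in the exponent, and that factor must grow as $\delta\to0$. We also show that binary box codes whose distances agree up to a factor $1-\epsilon$ have a higher rate than any such traditional code, if $\delta<1/4$ and $\epsilon$ is small.
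\end{abstract}

\section{Introduction}

Let $M_q(n,d,s)$ be the largest size of a $q$-ary code of length $n$ whose distances are all at least $d$ and take at most $s$ values. Delsarte~\cite{Del73} proved that for $1\leq s\leq n$ and every $d$,
\begin{equation}
\label{eq:delsarte}
M_q(n,d,s)\leq\sum_{i=0}^s\binom{n}{i}(q-1)^i\leq\Big(\frac{eqn}{s}\Big)^s.
\end{equation}
In particular, codes of positive rate have linearly many distances. We study the same quantity for the \emph{box codes} of Langberg, Schwartz, and Tamo~\cite{LST25}.

We first recall their definitions. Let $\Sigma_q$ be an alphabet of $q\geq2$ \emph{protected} symbols, and let $\Sigma\eqdef\Sigma_q\cup\{\bx\}$, where $\bx$ marks an \emph{unprotected} entry. The length of a word $c\in\Sigma^\infty$, and the distance between two words, are
\begin{align*}
\|c\|_\bx&\eqdef|\{i: c_i\in\Sigma_q\}|,\\
d^\bx(c,c')&\eqdef|\{i: c_i,c'_i\in\Sigma_q,\ c_i\neq c'_i\}|.
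\end{align*}
A box code $\cC^\bx$ is a finite set of words of finite length, and its \emph{length} is the average of $\|c\|_\bx$ over $c\in\cC^\bx$. Its \emph{protected length} $\eta$ is the number of coordinates protected in at least one codeword. We take these to be the first $\eta$ coordinates. The \emph{distances} of $\cC^\bx$ are the values of $d^\bx$ on pairs of distinct codewords.

Let $M^\bx_q(n,d,s)$ be the largest size of a $q$-ary box code of length at most $n$ whose distances are all at least $d>0$ and take at most $s$ values. Here $n$ and $d$ may be any positive reals. Traditional codes are box codes, so $M_q(n,d,s)\leq M^\bx_q(n,d,s)$.

Two remarks explain why the problem is different for box codes. First, \eqref{eq:delsarte} is proved by counting polynomials of degree at most $s$ in the coordinates. For a box code this count involves $\eta$, which may be exponential in $n$. Second, \eqref{eq:delsarte} is false for box codes. Take the complete $q$-ary tree of depth $n$, and give every internal node its own coordinate. Let each leaf record the branches taken on its path, with $\bx$ at all other nodes. These $q^n$ words have length $n$, and any two are at distance exactly $1$.

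The tree corrects no errors. This leaves open whether a box code that corrects many errors can also be large while having few distances.

\begin{question}
\label{q:main}
How large can a box code of length $n$ and minimum distance $\delta n$ be, if it has only $s$ distances? In particular, must box codes with positive rate and positive relative distance have linearly many distances?
\end{question}

We next place the question among earlier results on graph coverings, and then summarize our answer.

\subsection{Connection to bipartite graph covering and prior results}

Each coordinate of a binary box code of size $M$ defines a complete bipartite graph, joining the codewords that have a $0$ there to those that have a $1$. The edge $\{c,c'\}$ of $K_M$ is covered $d^\bx(c,c')$ times. There are $\eta$ graphs, and their total number of vertices, called the capacity, is $Mn$. Question~\ref{q:main} thus concerns the capacity of coverings whose multiplicities come from a short list.

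Capacity has been studied when the multiplicities are only bounded from below. Hansel~\cite{Han64} proved that $n\geq\log_2M$ if every edge is covered. Bounds of Plotkin and ball-packing type for multiplicity at least $d$ were given by Kim and Lee~\cite{KimLee23}, improved by Alon~\cite{Alo23}, and extended to general graphs in~\cite{LST25}. These bounds do not involve $s$, and so they permit exponential size for every $\delta<1/2$.

Lists of multiplicities have been studied with $\eta$ as the cost. Graham and Pollak~\cite{GraPol71} proved that $\eta\geq M-1$ for the list $\{1\}$. The list $\{d\}$ is treated in~\cite{CGP93,RUW20}, the list $\{1,\dots,s\}$ in~\cite{Alo97}, and general lists by Cioab\u{a} and Tait~\cite{CioTai13}. Box codes with one distance also occur in propositional logic, as regular hitting clause-sets~\cite{Kul11}, and the tree above is a standard example there~\cite{SST08}. A lower bound on $\eta$ says little about $n$: the binary tree has $\eta=M-1$ and $n=\log_2M$. We know of no published analog of~\eqref{eq:delsarte} in terms of $n$.

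\subsection{Overview}

Section~\ref{sec:gap} constructs box codes that exceed~\eqref{eq:delsarte}, and Section~\ref{sec:bound} proves our main result, an upper bound. Together they give, for $1\leq s\leq n$ and $0<\delta\leq1$,
\begin{equation}
\label{eq:summary}
\Big(\frac{c_0n}{s}\Big)^{ks}\leq M^\bx_q(n,\delta n,s)\leq\Big(\frac{6qn}{s}\Big)^{321s/\delta^2}.
\end{equation}
The upper bound holds over every alphabet. The lower bound holds when $q$ is a prime power and $k$ is a positive integer with $k\delta<1-1/q$, where $c_0=c_0(q,k,\delta)>0$.

For a fixed prime power $q$ and fixed $\delta<1-1/q$, it follows that $\log M^\bx_q(n,\delta n,s)=\Theta(s\log(2n/s))$ uniformly in $s$. The second part of Question~\ref{q:main} has a positive answer over every fixed alphabet. We do not determine the best dependence of the exponent on $\delta$. By~\eqref{eq:summary}, its order lies between $1/\delta$ and $1/\delta^2$.

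Section~\ref{sec:narrow} treats binary codes whose distances agree up to a factor $1-\epsilon$. Traditional codes of this kind have rate $O(\epsilon^2\log(1/\epsilon))$. For box codes of fixed relative distance $\delta<1/(2k)$, we show that as $\epsilon\to0$ the best rate is $\Omega(\epsilon^{1+1/k})$ and $O(\epsilon\log(1/\epsilon))$.

\section{A Gap Between $M_q(n,d,s)$ and $M^\bx_q(n,d,s)$}
\label{sec:gap}

In this section we show that~\eqref{eq:delsarte} fails for box codes even at constant relative distance. We place a simplex code at each node of a tree, and use the result as the inner code of a concatenation~\cite{For66}. For a tree of depth $1$ this is the familiar concatenation of a Gilbert--Varshamov code with a simplex code.

\begin{construction}
\label{con:tree}
Let $q$ be a prime power, and let $m,k\geq1$ and $1\leq s\leq N$ be integers. Put $\nu\eqdef(q^m-1)/(q-1)$. Let $\sigma:\F_q^m\to\F_q^\nu$ encode the simplex code, all of whose distances equal $q^{m-1}$.

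Reserve a separate block of $\nu$ coordinates for each sequence of fewer than $k$ elements of $\F_q^m$, including the empty sequence. For $z=(z_1,\dots,z_k)\in Z\eqdef(\F_q^m)^k$, let $\tau(z)$ contain $\sigma(z_j)$ in the block of $(z_1,\dots,z_{j-1})$ for $1\leq j\leq k$, and $\bx$ in all other blocks.

Let $\cC\subseteq Z^N$ be a maximal set in which any two distinct words agree in fewer than $s$ positions. Define
\[
\cC^\bx\eqdef\{\tau(w_1)\tau(w_2)\cdots\tau(w_N)\bx^\infty : w\in\cC\}.
\]
\end{construction}

\begin{lemma}
\label{lem:tree}
In Construction~\ref{con:tree}, every codeword has length $Nk\nu$, every distance lies in $q^{m-1}\cdot\{N-s+1,\dots,N\}$, and
\[
|\cC^\bx|\geq\Big(\frac{q^{mk}s}{eN}\Big)^s.
\]
\end{lemma}
\begin{IEEEproof}
Each $\tau(z)$ is protected in exactly $k$ blocks, which gives the length. Suppose that $z$ and $z'$ first differ at index $j$. Then $\tau(z)$ and $\tau(z')$ have exactly $j$ protected blocks in common. They agree in the first $j-1$ of them, and contain $\sigma(z_j)$ and $\sigma(z'_j)$ in the last. Hence $d^\bx(\tau(z),\tau(z'))=q^{m-1}$, and the distances of $\cC^\bx$ are those of $\cC$ multiplied by $q^{m-1}$.

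By maximality, every word of $Z^N$ agrees with some word of $\cC$ in at least $s$ positions. Therefore $|\cC|\binom Ns|Z|^{N-s}\geq|Z|^N$, and the size bound follows from $\binom Ns\leq(eN/s)^s$.
\end{IEEEproof}

\begin{example}
For $q=m=k=2$ and $N=s=1$ we obtain $16$ words of length $6$, any two at distance $2$, with $\eta=15$. By~\eqref{eq:delsarte}, a traditional binary code of length $6$ with one distance has at most $7$ codewords.
\end{example}

\begin{theorem}
\label{th:lower}
Let $q$ be a prime power, $k$ a positive integer, and $0<k\delta<1-1/q$. There is $c_0=c_0(q,k,\delta)>0$ such that for all $1\leq s\leq n$,
\[
M^\bx_q(n,\delta n,s)\geq(c_0n/s)^{ks}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\theta=1-1/q$, $\gamma=1-k\delta/\theta$, and $c_0=\gamma^2/(eq^3k)$. We may assume that $s\leq c_0n$, since otherwise one codeword suffices. There is then an integer $m\geq1$ with
\[
q^m\leq\frac{\gamma n}{ks}<q^{m+1}.
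\]
Take $N=\lfloor n/(k\nu)\rfloor$. Since $q^{m-1}\leq\nu<q^m$, we have $s\leq\gamma n/(k\nu)$ and $s\leq N<q^2s/\gamma$.

By Lemma~\ref{lem:tree}, Construction~\ref{con:tree} gives a box code of length at most $n$ with at most $s$ distances. As $q^{m-1}\geq\theta\nu$, each distance is at least
\[
q^{m-1}(N-s+1)\geq\theta\nu\cdot(1-\gamma)\frac{n}{k\nu}=\delta n.
\]
The size of the code is at least
\[
\bigg(\Big(\frac{\gamma n}{qks}\Big)^k\frac{\gamma}{eq^2}\bigg)^s\geq\Big(\frac{c_0n}{s}\Big)^{ks},
\]
as claimed.
\end{IEEEproof}

For instance, if $s$ and $\delta<1/4$ are fixed, binary box codes reach size $\Omega(n^{2s})$, whereas traditional codes have size $O(n^s)$.

\section{A Delsarte-Type Bound}
\label{sec:bound}

We now prove the upper bound in~\eqref{eq:summary}.

\begin{theorem}[Upper bound on $M^\bx_q(n,d,s)$]
\label{th:upper}
For every $q\geq2$, every $0<d\leq n$, and every integer $1\leq s\leq n$,
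\[
M^\bx_q(n,d,s)\leq\Big(\frac{6qn}{s}\Big)^{321s(n/d)^2}.
\]
\end{theorem}

The proof uses the spectral norm in place of a dimension count. We build a matrix, indexed by the codewords, whose norm grows slowly with $y$ when each entry is multiplied by $e^{y\,d^\bx(c,c')}$. The off-diagonal part of this product is a sum of $s$ exponentials in $y$, all of which grow quickly, and so few exponentials cannot cancel well over a long interval. The norm is therefore comparable to the largest diagonal entry, and this limits the size of the code.

We need some notation. All matrices are real and symmetric. We write $J$ for the all-ones matrix, $X\circ X'$ for the entrywise product, $\exp[X]$ for the entrywise exponential, and $\|X\|$ for the spectral norm. The relation $X\preceq X'$ means that $X'-X$ is positive semidefinite. Powers $X^\alpha$ are matrix powers, defined through the eigenvalues. We use the following standard facts.
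\begin{itemize}
\item[(a)] If $X,P\succeq0$ then $X\circ P\succeq0$ (the Schur product theorem~\cite[Section~7.5]{HorJoh13}). Hence entrywise multiplication by $P$ preserves $\preceq$, and $\exp[P]\succeq J\succeq0$.
\item[(b)] If $X,P\succeq0$ then $\|X\circ P\|\leq\|X\|\max_cP_{cc}$. This follows by applying (a) to $X\preceq\|X\|I$.
\item[(c)] If $0\preceq X\preceq X'$ and $0<\alpha\leq1$, then $X^\alpha\preceq (X')^\alpha$ (the L\"owner--Heinz inequality~\cite[Chapter~V]{Bha97}).
\end{itemize}

In the lemmas below, $\cC^\bx$ is a $q$-ary box code of size $M$ in which \emph{every} codeword has length at most $\ell$. For a coordinate $i\leq\eta$, define two $0$--$1$ matrices indexed by $\cC^\bx$:
\begin{align*}
(R_i)_{cc'}=1&\iff c_i=c'_i\text{ as elements of }\Sigma,\\
(O_i)_{cc'}=1&\iff c_i,c'_i\in\Sigma_q.
\end{align*}
Both are positive semidefinite. The \emph{agreement matrix} and the \emph{distance matrix} of the code are
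\[
E\eqdef\sum_iO_i\circ R_i,\qquad D\eqdef\sum_iO_i-E.
\]
Thus $D_{cc'}=d^\bx(c,c')$, and
\begin{equation}
\label{eq:psd}
E\succeq0,\qquad E+D\succeq0,\qquad E_{cc}=\|c\|_\bx\leq\ell.
\end{equation}

The first lemma is the main step. It produces a matrix of large norm against which $D$ is much smaller than $E$, and it makes no assumption on the distances.

\begin{lemma}
\label{lem:power}
Let $0<\lambda<1$ and $0<\beta\leq1$, and put
\[
\alpha\eqdef\frac{\ln(1+\beta)}{\ln((q+1)/\lambda)}.
\]
There is a matrix $Y\succeq0$, with diagonal entries at most $1$, such that
\[
\|Y\|\geq\big(M(1-\lambda)^{2\ell}\big)^\alpha
\quad\text{and}\quad
Y\circ D\preceq\beta\,Y\circ E.
\]
\end{lemma}
\begin{IEEEproof}
Let $G_i=(1-\lambda)J+\lambda R_i$, and set
\[
G=G_1\circ\cdots\circ G_\eta,\qquad Y=G^\alpha.
\]
Here $0<\alpha<1$, and $G\succeq0$ by (a). Jensen's inequality, applied to the spectral decomposition of $G$, gives $Y_{cc}\leq(G_{cc})^\alpha=1$. Two codewords differ, as words over $\Sigma$, in at most $2\ell$ coordinates. So all entries of $G$ are at least $(1-\lambda)^{2\ell}$, and $\|G\|\geq M(1-\lambda)^{2\ell}$. This proves the bound on $\|Y\|=\|G\|^\alpha$.

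Fix a coordinate $i$. The matrix $R_i$ is block diagonal with at most $q+1$ all-ones blocks, so $J\preceq(q+1)R_i$ by the Cauchy--Schwarz inequality. Therefore
\[
\lambda R_i\preceq G_i\preceq(q+1)R_i.
\]
Let $B$ be the entrywise product of $R_i$ and all the $G_j$ with $j\neq i$. By (a) we have $\lambda B\preceq G\preceq(q+1)B$, and by (c),
\begin{equation}
\label{eq:sandwich}
\lambda^\alpha B^\alpha\preceq Y\preceq(q+1)^\alpha B^\alpha.
\end{equation}
Since $B$ is block diagonal with the blocks of $R_i$, so is $B^\alpha$. Multiplying the left inequality of~\eqref{eq:sandwich} entrywise by $R_i$ thus gives $\lambda^\alpha B^\alpha\preceq Y\circ R_i$. Combining this with the right inequality,
\[
Y\preceq\Big(\frac{q+1}{\lambda}\Big)^\alpha\,Y\circ R_i=(1+\beta)\,Y\circ R_i.
\]
Now multiply entrywise by $O_i$ and sum over $i$. The result is $Y\circ(E+D)\preceq(1+\beta)\,Y\circ E$, as required.
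\end{IEEEproof}

The next lemma turns this comparison into a growth estimate. It uses an auxiliary matrix $P$ satisfying
\begin{equation}
\label{eq:P}
P\succeq0,\qquad P+D\succeq0.
\end{equation}
By~\eqref{eq:psd}, the choice $P=E$ is always available.

\begin{lemma}
\label{lem:growth}
Let $Y$ and $\beta$ be as in Lemma~\ref{lem:power}, let $P$ satisfy~\eqref{eq:P}, and let $x>0$. Define
\[
X_y\eqdef Y\circ\exp[xP+yD].
\]
Then $\|Y\|\leq\|X_0\|$, and $\|X_y\|\leq e^{\beta\ell y}\|X_0\|$ for $0\leq y\leq x$.
\end{lemma}
\begin{IEEEproof}
Since $\exp[xP]\succeq J$, we have $X_0\succeq Y\succeq0$, which gives the first claim. For $0\leq t\leq y$, let
\begin{align*}
S_t&=xP+(y-t)D+\beta tE\\
&=(x-y+t)P+(y-t)(P+D)+\beta tE.
\end{align*}
The second expression shows that $S_t\succeq0$. By Lemma~\ref{lem:power} and (a),
\[
\frac{\mathrm d}{\mathrm dt}\big(Y\circ\exp[S_t]\big)=\big(Y\circ(\beta E-D)\big)\circ\exp[S_t]\succeq0.
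\]
Comparing $t=0$ with $t=y$, we obtain
\[
0\preceq X_y\preceq X_0\circ\exp[\beta yE].
\]
The diagonal entries of $\exp[\beta yE]$ are at most $e^{\beta\ell y}$, so (b) completes the proof.
\end{IEEEproof}

The number of distances enters through a polynomial that vanishes on them. The following device is taken from the proof of Tur\'an's first main theorem on power sums~\cite{Tur84}. We include the argument for completeness.

\begin{lemma}
\label{lem:turan}
Let $\zeta_1,\dots,\zeta_s\geq\zeta\geq1$. There are reals $b_s,\dots,b_{2s-1}$ such that
\[
\sum_{j=s}^{2s-1}b_j\zeta_r^j=1\quad(1\leq r\leq s),\qquad
\sum_{j=s}^{2s-1}|b_j|\leq\Big(\frac8\zeta\Big)^s.
\]
\end{lemma}
\begin{IEEEproof}
Let $f(z)=\prod_r(1-z/\zeta_r)$, and let $g$ be the Taylor polynomial of $1/f$ at $0$ of degree $s-1$. Then $fg$ has the form $1-\sum_{j=s}^{2s-1}b_jz^j$, and it vanishes at every $\zeta_r$.

For a polynomial $p=\sum_jp_jz^j$, write $|p|_\zeta=\sum_j|p_j|\zeta^j$. We have $|f|_\zeta\leq2^s$. Comparing the coefficients of $1/f$ with those of $(1-z/\zeta)^{-s}$ gives
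\[
|g|_\zeta\leq\sum_{j=0}^{s-1}\binom{s+j-1}{j}=\binom{2s-1}{s-1}\leq4^s.
\]
Hence $\zeta^s\sum_j|b_j|\leq|fg|_\zeta\leq|f|_\zeta|g|_\zeta\leq8^s$.
\end{IEEEproof}

We now combine the three lemmas.

\begin{lemma}
\label{lem:main}
Let $0<d\leq\ell$ and $1\leq s\leq\ell$. Suppose that $\cC^\bx$ has at most $s$ distances, all at least $d$, and that some $P$ with diagonal entries at most $\kappa$ satisfies~\eqref{eq:P}. Then
\[
\ln M\leq2s+\frac{9\ell}{d}\Big(\frac{8s\kappa}{d}+\ln2\Big)\ln\frac{3q\ell}{s}.
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemmas~\ref{lem:power} and~\ref{lem:growth} with
\[
\lambda=\frac{s}{\ell+s},\qquad\beta=\frac{d}{8\ell},\qquad x=\frac{8s}{d}.
\]
Since $\beta\ell x=s$, we have
\begin{equation}
\label{eq:slow}
\|X_y\|\leq e^s\|X_0\|\qquad\text{for }0\leq y\leq x.
\end{equation}

Choose $d_1,\dots,d_s\geq d$ that include all the distances of the code. Apply Lemma~\ref{lem:turan} with $\zeta_r=e^{4d_r/d}$ and $\zeta=e^4$, and put $y_j=4j/d$. Note that $y_j\leq x$ for $j\leq2s-1$. Every off-diagonal entry of $D$ is one of the $d_r$, and every diagonal entry is $0$. Therefore
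\[
J=\Big(1-\sum_jb_j\Big)I+\sum_jb_j\exp[y_jD].
\]
Multiplying entrywise by $X_0$ gives
\[
X_0=\Big(1-\sum_jb_j\Big)X_0\circ I+\sum_jb_jX_{y_j}.
\]
The diagonal entries of $X_0$ lie in $[0,e^{x\kappa}]$. Taking norms and using~\eqref{eq:slow},
\begin{align*}
\|X_0\|&\leq\big(1+(8e^{-4})^s\big)e^{x\kappa}+(8e^{-3})^s\|X_0\|\\
&\leq1.2\,e^{x\kappa}+0.4\,\|X_0\|.
\end{align*}
Thus $\|Y\|\leq\|X_0\|\leq2e^{x\kappa}$. The lower bound on $\|Y\|$ in Lemma~\ref{lem:power} now yields
\[
\ln M\leq2\ell\ln\frac1{1-\lambda}+\frac{x\kappa+\ln2}{\ln(1+\beta)}\,\ln\frac{q+1}{\lambda}.
\]
The first term equals $2\ell\ln(1+s/\ell)\leq2s$. For the second, we use $\ln(1+\beta)\geq\beta/(1+\beta)\geq d/(9\ell)$ and $(q+1)/\lambda\leq3q\ell/s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Consider a box code of size $M$ and length at most $n$, with at most $s$ distances, all at least $d$. By Markov's inequality, at least $M/2$ of its codewords have length at most $\ell=2n$. Apply Lemma~\ref{lem:main} to these codewords, with $P=E$ and $\kappa=2n$. This gives
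\[
\ln M\leq\ln2+2s+\frac{18n}{d}\Big(\frac{16sn}{d}+\ln2\Big)\ln\frac{6qn}{s}.
\]
Each of $s$, $n/d$, and $\ln(6qn/s)$ is at least $1$. Hence the right-hand side is at most $321s(n/d)^2\ln(6qn/s)$.
\end{IEEEproof}

We can now answer Question~\ref{q:main}.

\begin{corollary}
\label{cor:answer}
Fix $q\geq2$ and $0<\delta<1-1/q$.
\begin{enumerate}
\item For every $\rho>0$, a $q$-ary box code of length $n$, minimum distance at least $\delta n$, and size at least $q^{\rho n}$ has $\Omega_{q,\delta,\rho}(n)$ distances.
\item If $q$ is a prime power, then for all sufficiently large $n$, uniformly in $1\leq s\leq n$,
\[
\log M^\bx_q(n,\delta n,s)=\Theta_{q,\delta}\big(s\log(2n/s)\big).
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If a code as in the first claim has $un$ distances with $u\leq1$, then Theorem~\ref{th:upper} gives $\rho\ln q\leq321\delta^{-2}u\ln(6q/u)$. This bounds $u$ away from $0$.

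The upper bound in the second claim is Theorem~\ref{th:upper}. For the lower bound, use Theorem~\ref{th:lower} with $k=1$. It gives the claim directly when $s\leq c_0n/2$. For larger $s$ we have $s\log(2n/s)=O(n)$, while $\lfloor c_0n/2\rfloor$ distances already allow size $2^{\Omega(n)}$.
\end{IEEEproof}

We remark that one of the two factors $n/d$ in Theorem~\ref{th:upper} comes from the choice $P=E$. If $2dJ-D\succeq0$, we may instead take $P=2dJ-D$ and $\kappa=2d$, and the same proof gives $M\leq(6qn/s)^{O(sn/d)}$. Construction~\ref{con:tree} has this property for $d=q^{m-1}(N-s+1)$ whenever $N\geq2s$. Indeed, $Nq^{m-1}J-D$ is $q^{m-1}$ times the agreement matrix of the outer code $\cC$. We do not know whether the smaller exponent is valid for all box codes.

\section{Almost Equidistant Codes}
\label{sec:narrow}

We now consider binary codes whose distances lie in a short interval. Call a code \emph{$\epsilon$-equidistant} if its smallest distance is at least $1-\epsilon$ times its largest. Let $R^\bx(\delta,\epsilon)$ be the supremum of $\limsup(\log_2M)/n$ over all sequences of binary $\epsilon$-equidistant box codes of size $M$, length $n\to\infty$, and minimum distance at least $\delta n$. Define $R(\delta,\epsilon)$ in the same way for traditional codes.

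The traditional rate is controlled by a theorem of Alon~\cite{Alo09}. It states that if a real $M\times M$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\epsilon$, where $M^{-1/2}\leq\epsilon<1/4$, then its rank is $\Omega(\log M/(\epsilon^2\log(1/\epsilon)))$. For a traditional $\epsilon$-equidistant code with largest distance $d'$, the matrix $J-D/d'$ has this form, and its rank is at most $n+1$. Hence, for $0<\epsilon<1/4$ and every $\delta$,
\begin{equation}
\label{eq:trad}
R(\delta,\epsilon)=O\big(\epsilon^2\log(1/\epsilon)\big).
\end{equation}

\begin{theorem}[Bounds on $R^\bx(\delta,\epsilon)$]
\label{th:narrow}
Let $0<\epsilon<1/4$ and $\delta>0$, and let $k$ be a positive integer with $2k\delta\leq1-\epsilon$. Then
\[
\frac{\epsilon^{1+1/k}}{11k}\leq R^\bx(\delta,\epsilon)\leq\frac{963\,\epsilon}{\delta}\log_2\frac{6}{\epsilon\delta}.
\]
\end{theorem}
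\begin{IEEEproof}
For the lower bound, let $m$ be the least positive integer with $2^{mk}\geq2e/\epsilon$. Then
\[
2^m<2(2e/\epsilon)^{1/k}<11\epsilon^{-1/k}.
\]
Use Construction~\ref{con:tree} with $q=2$, $s=\lceil\epsilon N\rceil$, and $N\to\infty$. By Lemma~\ref{lem:tree}, the code has length $n<Nk2^m$ and at least $2^{\epsilon N}$ codewords. Its distances lie between $(1-\epsilon)N2^{m-1}$ and $N2^{m-1}$. It is therefore $\epsilon$-equidistant, its minimum distance is at least $(1-\epsilon)n/(2k)\geq\delta n$, and its rate is at least $\epsilon/(k2^m)$.

For the upper bound, consider an $\epsilon$-equidistant box code of length $n$, size $M\geq2$, and minimum distance $d\geq\delta n$. Every codeword has length at least $d$, so $d\leq n$. The distances are integers in $[d,(1+2\epsilon)d]$, so there are at most $s=\lfloor2\epsilon d\rfloor+1$ of them. For large $n$ we have $2\epsilon\delta n\leq s\leq3\epsilon d\leq n$. Theorem~\ref{th:upper} then gives
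\[
\log_2M\leq321\cdot3\epsilon d\cdot\frac{n^2}{d^2}\log_2\frac{12n}{s}
\leq\frac{963\,\epsilon n}{\delta}\log_2\frac6{\epsilon\delta},
\]
which completes the proof.
\end{IEEEproof}

Taking $k=2$ and comparing with~\eqref{eq:trad}, we see that for every fixed $\delta<1/4$ the rate of box codes exceeds that of traditional codes by a factor tending to infinity as $\epsilon\to0$. Taking $k=\lceil\log_2(1/\epsilon)\rceil$ and $\delta=1/(4k)$, the two bounds of Theorem~\ref{th:narrow} differ by a factor $O(\log^3(1/\epsilon))$. In that regime $R^\bx(\delta,\epsilon)=\epsilon^{1+o(1)}$, whereas $R(\delta,\epsilon)\leq\epsilon^{2-o(1)}$.

\end{document}
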